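# Agnostic Learning of Ordered Tree Patterns in Subexponential Time under Bounded Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimized pattern discovery asks for a labeled ordered tree that best separates two classes of documents under a measure such as the classification error, the entropy or the Gini index. If the pattern size is unrestricted, exhaustive search takes time exponential in the number $n$ of nodes of a document. We show that the quality of the best pattern can be reached in subexponential time, provided that the branching is bounded by a constant $b$ and the output may be a classifier other than a pattern. For every distribution of documents and class labels, our algorithm comes within $\varepsilon$ of the best pattern of any size, using time and examples $\exp(\tilde O(n^{1-\Omega(1/(b^2\log b))}))$. For binary documents the exponent of $n$ can be any constant above $6/7$. It can be any constant above $1/2$ if the documents have polylogarithmic height, or if the labels come from a pattern with random classification noise. The value $1/2$ is optimal for statistical query algorithms, and for all algorithms if noisy parity on $d$ bits needs time $2^{d^{1-o(1)}}$. We also prove that the exponent must tend to $1$ as $b$ grows, for every method that approximates all patterns pointwise by linear combinations of fixed features.

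## 1 Introduction

A mined pattern is often used to classify documents that have not been seen. Abe, Kawasoe, Asai, Arimura and Arikawa [2] justified optimized pattern discovery in this way: a pattern of least error is a good predictor even when the labels are noisy or follow no pattern at all. This is the guarantee of *agnostic learning* [17]. We ask how much time it takes to obtain this guarantee for tree patterns of arbitrary size.

### Ordered Trees

We use the model of [2, 5]. Documents and patterns are labeled ordered trees. A matching preserves labels, parenthood and the order of siblings. It may skip siblings, and it may start at any node of the document.

### Optimized Pattern Discovery

The algorithm OPTT of [2] finds an optimal pattern with at most $k$ nodes in time $O(k^{k+1}b^kN)$, where $b$ is the branching and $N$ is the total size of the data. The same paper proves that the problem is hard to approximate when $k$ is unbounded, and concludes that a size bound is needed.

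Without a size bound, one can try every subtree of every sampled document, at a cost of $2^{O(n)}$ for documents of $n$ nodes. Under the randomized exponential time hypothesis, this is unavoidable if a nearly best *pattern* must be returned (Section 4). That argument does not apply to other classifiers. However, we know of no earlier learning algorithm with running time $2^{o(n)}$, even for binary documents and noise-free labels.

### Main Results

We give such an algorithm for every fixed $b$ (Theorem 3). It is classical, uses only random examples, and outputs a threshold function of structural features. Its time and sample size are $\exp(\tilde O(n^e))$, with $e$ as follows. Here $\nu>0$ is an arbitrary constant.

| Documents | Class labels | Exponent $e$ |
|---|---|---|
| branching $b$, any height | arbitrary | $1-\Omega(1/(b^2\log b))$ |
| binary, any height | arbitrary | $6/7+\nu$ |
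| binary, polylogarithmic height | arbitrary | $1/2+\nu$ |
| binary, any height | a pattern with random noise | $1/2+\nu$ |

The last two rows are optimal up to $\nu$ for statistical query algorithms, and for all algorithms under the noisy parity hypothesis (Theorem 5). For large $b$, every approach through pointwise linear approximation needs $e\ge1-O(1/\sqrt{\log b})$ (Theorem 6).

### Related Works

OPTT combines rightmost expansion [5] with the convex pruning of Morishita and Sese [22]. Komoto, Kurita and Ono [20] study the complexity of listing closed and maximal frequent trees. Angluin *et al.* [4] give cryptographic evidence against polynomial-time learning of subsequence patterns, which are tree patterns of height two and unbounded branching.

Kalai, Klivans, Mansour and Servedio [15] showed that approximation by low-degree polynomials gives agnostic learning. This yields time $2^{\tilde O(\sqrt n)}$ for conjunctions, improved to $2^{\tilde O(n^{1/3})}$ by Diakonikolas, Kane and Ren [13]. With Reichardt's theorem [23], it yields $2^{\tilde O(\sqrt s)}$ for formulas of size $s$. Bun, Kothari and Thaler [11] obtained subexponential bounds for linear-size circuits of constant depth. These results do not cover tree patterns, whose matching recurrence has quadratic size and unbounded depth, over documents of unknown shape.

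We borrow several techniques. Greedy matching of ordered children is classical; see Kilpeläinen [18]. Making the expected branch of a decision tree cheap is an idea of Lin and Lin [21], developed in [7, 12]. The exchange of two approximating polynomials in Section 3.5 is due to Sherstov [25] and was generalized in [11]. The main new ingredient is a sublinear bound for matching at a given node (Theorem 4), together with a decomposition that extends it to matchings that start anywhere.

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

Trees are rooted and ordered, with labels from an alphabet of size $L$. We write $|T|$ for the number of nodes of $T$ and $T_v$ for the subtree at $v$. The *height* is the largest number of nodes on a downward path. Let $\mathcal D_{n,b}$ be the set of trees with at most $n$ nodes and at most $b$ children per node.

Let the roots of $P$ and $T$ have child subtrees $P_1,\dots,P_t$ and $T_1,\dots,T_d$. We say that $P$ *fits* $T$, written $P\preceq T$, if the roots have the same label and there are $j_1<\dots<j_t$ with $P_i\preceq T_{j_i}$ for all $i$. A pattern $P$ *matches* a document $D$ if $P\preceq D_v$ for some $v$. This is the matching relation of [2]. Its indicator is denoted by $\chi_P(D)$. Patterns outside $\mathcal D_{n,b}$ never match a document in $\mathcal D_{n,b}$, so we ignore them.

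The *heavy child* of a node is its leftmost child with a largest subtree. The other children are *light*. The *heavy path* $v=v_0,v_1,\dots$ follows heavy children down to a leaf. The *weight* $\omega(v)$ is one plus the total size of the subtrees at the light children of $v$. We use two facts.

- **(W1)** In a tree with at most $n$ nodes, $\sum_v\omega(v)\le n(1+\log_2n)$. Indeed, a node is counted once for itself and once for each light edge above it.
- **(W2)** If $P_u\preceq D_v$, then $\omega(u)\le\omega(v)$. Indeed, all children of $u$ except at most one go to light children of $v$.

### 2.2 Optimized Pattern Discovery

Fix a concave, Hölder continuous *impurity function* $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$. The prediction error $\min(x,1-x)$, the entropy and the Gini index all qualify. Put $\Psi(x,y)=(x+y)\psi(x/(x+y))$ and $\Psi(0,0)=0$.

Let $\mu$ be a distribution of pairs $(D,\xi)$, where $\xi\in\{0,1\}$ is the class label. A classifier $H$ has the *contingency table* $p_{ac}=\Pr[H(D)=a,\ \xi=c]$ and the objective value
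$$Obj(H)=\Psi(p_{11},p_{10})+\Psi(p_{01},p_{00}).$$

**AGNOSTIC PATTERN LEARNING**
**Given:** $\varepsilon\in(0,1/3]$ and independent examples from an unknown $\mu$ on $\mathcal D_{n,b}\times\{0,1\}$.
**Problem:** With probability at least $0.99$, find a classifier $H$ with $Obj(H)\le\min_P Obj(\chi_P)+\varepsilon$.

For the prediction error, $Obj(H)$ is the least error among $H$, its negation and the two constants. So ordinary agnostic learning is a special case. The notation $\tilde O$ hides powers of $\log(nL/\varepsilon)$ and factors depending on fixed constants such as $b$.

An *$\varepsilon$-dictionary* for a set of documents is a list of features $\phi_1,\dots,\phi_M$ such that every $\chi_P$ is within $\varepsilon$, on every document of the set, of some linear combination of them. It is *explicit* if the features are Boolean and can all be evaluated in time $\mathrm{poly}(M,n,\log L)$.

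### 2.3 Approximating Polynomials

Let $X\subseteq\{0,1\}^N$ and $f:X\to\{0,1\}$. A *system* for $f$ assigns real vectors $w_{x,i}$, for $x\in X$ and $i\le N$, such that
$$\sum_{i:\,x_i\ne y_i}\langle w_{x,i},w_{y,i}\rangle=1\qquad\text{whenever }f(x)\ne f(y).$$
The *cost* $A(f;X)$ is the minimum of $\max_x\sum_i\|w_{x,i}\|^2$ over all systems. This is the general adversary bound of quantum query complexity. We omit $X$ when it is clear. We need only the following consequence of that theory.

**Theorem 1 (Reichardt [23]; Beals *et al.* [6]).** *For $0<\varepsilon\le1/3$, some polynomial of degree $O(A(f;X)\log(1/\varepsilon))$ is within $\varepsilon$ of $f$ on $X$.*

**Theorem 2 (Buhrman *et al.* [10]).** *For $0<\varepsilon\le1/3$, the OR and the AND of $N$ bits are within $\varepsilon$ of symmetric multilinear polynomials of degree $O(\sqrt{N\log(1/\varepsilon)})$.*

## 3 Mining Algorithms

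For $b=2$, let $\alpha$ be any constant in $(1/2,1)$. For $b\ge3$, let $\alpha=1-c_0/(b^2\log b)$, where $c_0>0$ is a sufficiently small absolute constant.

**Theorem 3.** *Fix $b\ge2$ and $\alpha$ as above.*

*(a) Agnostic pattern learning on $\mathcal D_{n,b}$ can be solved in time $\exp(\tilde O(n^{(5+2\alpha)/7}))$.*

*(b) If the documents also have height at most $h$, it can be solved in time $\exp(\tilde O(\sqrt h\,n^\alpha))$.*

*(c) Suppose that $\xi$ is $\chi_P(D)$ for some pattern $P$, flipped independently with a fixed probability below $1/2$. Then, for any height, time $\exp(\tilde O(n^\alpha))$ suffices to find with probability $0.99$ a classifier $H$ with $\Pr[H\ne\chi_P]\le\varepsilon$.*

The proof has three parts: (i) a small dictionary is enough to optimize any impurity function; (ii) deciding whether a pattern fits at a given node has sublinear cost; (iii) a pattern either has few possible starting nodes or consists of small pieces along one path.

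### 3.1 From a Dictionary to a Classifier

> **Algorithm** FIT-TABLES
> *Input:* An $\varepsilon$-dictionary $\phi_1,\dots,\phi_M$ and examples $(D_i,\xi_i)$, $i\le m$.
> 1. For every $(M_1,M_0)\in\{0,\dots,m\}^2$, use linear programming to look for $p$ in the span of the dictionary with $-\varepsilon\le p(D_i)\le1+\varepsilon$ for all $i$ and $|\sum_{i:\xi_i=c}p(D_i)-M_c|\le\varepsilon m$ for $c=0,1$.
> 2. For every $p$ found, list the classifiers $[p>t]$, one for each split of the sample that a threshold $t$ produces.
> 3. Return a listed classifier with the least objective value on the sample.

**Fig. 1.** Optimizing an impurity function over a dictionary.

**Lemma 1.** *Let $\psi$ have Hölder exponent $a\le1$. Given an explicit $\varepsilon$-dictionary and $m=O(M/\varepsilon^2)$ examples, FIT-TABLES runs in time $\mathrm{poly}(M,n,\log L,1/\varepsilon)$. With probability $0.99$ it returns $H$ with $Obj(H)\le\min_PObj(\chi_P)+O(\varepsilon^{a/2})$.*

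*Proof.* The function $\Psi$ is concave, so $Obj$ is concave in the table. Changing the arguments of $\Psi$ by $O(\varepsilon)$ changes its value by $O(\varepsilon^{a/2})$. To see this, note that if $x+y\le\sqrt\varepsilon$ then both values are $O(\sqrt\varepsilon)$, and otherwise $x/(x+y)$ moves by $O(\sqrt\varepsilon)$.

Threshold functions of $M$ features have VC dimension at most $M+1$, and they include every $\chi_P$. So with probability $0.99$, all their empirical tables are within $\varepsilon$ of the true ones.

Let an optimal pattern match $M_1$ positive and $M_0$ negative examples. The program for $(M_1,M_0)$ is feasible; let $p$ be the solution found. For $t$ uniform in $[0,1]$, we have $|\Pr_t[p(D_i)>t]-p(D_i)|\le\varepsilon$. Hence the average empirical table of $[p>t]$ is within $2\varepsilon$ of that of the pattern. By concavity, some $t$ has objective value at most that of the average table. □

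Replacing $\varepsilon$ by a suitable constant multiple of $\varepsilon^{2/a}$ does not affect our $\tilde O$ bounds. For Theorem 3(a) and (b), it therefore remains to construct dictionaries.

### 3.2 The Cost of Greedy Matching

Constants have cost $0$, and an input bit has cost at most $1$. Negating a function or shrinking its domain does not increase its cost. Parts (a) and (b) of the next lemma are known in substance [12, 23]. Part (c) gives the saving on which the case $b\ge3$ rests.

**Lemma 2.** *Let all functions be defined on $X$.*

*(a) If $f$ is the AND or the OR of $f_1,\dots,f_r$, then $A(f)^2\le\sum_jA(f_j)^2$.*

*(b) For any Boolean $g$ and any $\sigma>0$, with $X_a=g^{-1}(a)$,*
$$A(f)\le\max\{A(f;X_1)+\sigma A(g),\ \ A(f;X_0)+A(g)/\sigma\}.$$

*(c) Suppose that $f(x)=f_{g(x)}(x)$ and $f_0\le f_1$. If $A(g)\le c$ and $A(f_0),A(f_1)\le C$, where $C>0$, then*
$$A(f)\le C+c-\frac{\min(c,C)^2}{12C}.$$

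*Proof.* We place given systems in orthogonal subspaces and scale them by factors that depend on the input.

(a) Consider the AND. We may assume that $C_j=A(f_j)>0$ for all $j$. Put $C=(\sum C_j^2)^{1/2}$. An accepted input uses every system $j$ with factor $\sqrt{C_j/C}$. A rejected input uses one system $j$ that rejects it, with factor $\sqrt{C/C_j}$. Both have cost at most $C$. The OR follows by negation.

(b) An input $x\in X_a$ uses the system for $f$ on $X_a$. It also uses one of two orthogonal copies of the system for $g$, namely copy $f(x)\oplus g(x)$. The factor there is $\sqrt\sigma$ if $a=1$ and $1/\sqrt\sigma$ if $a=0$. Let $f(x)\ne f(y)$. If $g(x)=g(y)$, only the system for $f$ contributes. Otherwise only the system for $g$ contributes.

(c) Put $s=\min(c,C)$, $e=s/(2C)$, $z=s^2/(12C^2)$ and $p=\sqrt{1-z}$. Use these factors.

| $(f(x),g(x))$ | $f_0$ | $f_1$ | $g$, first copy | $g$, second copy |
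|---|---|---|---|---|
| $(1,1)$ | $0$ | $p$ | $1$ | $0$ |
| $(0,0)$ | $p$ | $0$ | $1$ | $0$ |
| $(0,1)$ | $0$ | $1/p$ | $0$ | $\sqrt{1-e}$ |
| $(1,0)$ | $1/p$ | $ep$ | $0$ | $\sqrt{1-e}$ |

Let $x$ have type $(1,0)$ and $y$ type $(0,1)$. Monotonicity gives $f_1(x)=1\ne f_1(y)$, so the required sum is $e+(1-e)=1$. For each of the other three kinds of pairs with $f(x)\ne f(y)$, exactly one column contributes, and it contributes $1$.

The first two rows cost at most $C+c-zC$. The last two cost at most
$$\frac C{1-z}+e^2C+(1-e)c\le C+c+2zC-\frac{s^2}{4C}=C+c-zC.\qquad\square$$

Repeated use of (b) with $\sigma=1$ gives the **decision tree rule**. Suppose that we perform Boolean tests adaptively and then evaluate $f$ on the inputs that remain. Then $A(f)$ is at most the largest total cost along a branch, where each cost is measured on the inputs that reach that point.

**Lemma 3.** *Let $e_{ij}$, for $i\le t$ and $j\le d\le b$, be Boolean functions with $A(e_{ij})\le c_j$. Let $f$ say that there are $j_1<\dots<j_t$ with $e_{i,j_i}=1$ for all $i$. If $c_q$ is a largest $c_j$ and $\kappa=1/(24b^2)$, then*
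$$A(f)\le c_q+(1-\kappa)\sum_{j\ne q}c_j.$$
*If $d\le2$, then also $A(f)\le(\sum_jc_j^2)^{1/2}$.*

*Proof.* Let $f_{ij}$ say that rows $i,\dots,t$ can be placed in columns $j,\dots,d$. Then $f_{ij}$ equals $f_{i+1,j+1}$ if $e_{ij}=1$, and equals $f_{i,j+1}$ otherwise. Moreover $f_{i,j+1}\le f_{i+1,j+1}$. The decision tree rule gives $A(f_{ij})\le c_j+\dots+c_d$.

By left-right symmetry, assume that $C=\sum_{j>q}c_j$ is at least half of $\sum_{j\ne q}c_j$. If $C=0$, we are done. Otherwise use Lemma 2(c) at column $q$ and the decision tree rule at the other columns. Since $C\le bc_q$, this saves at least $C/(12b^2)$, which proves the first bound.

For $d\le2$, the function $f$ is constant, or an AND or OR of entries from distinct columns. So Lemma 2(a) gives the second bound. □

### 3.3 Matching at a Given Node

We number the nodes of a document in preorder and encode it as a table with the following entries. An entry is blank if the object does not exist, and ties are broken by node number.

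1. For each $v$: its label, the size $|D_v|$, and its children in order with their subtree sizes.
2. For each $v,i$: the node $v_i$ of the heavy path from $v$, and the $i$-th ancestor of $v$.
3. For each $v,i$ and $0\le w\le n$: the largest $j\ge i$ such that $v_j$ exists and $\omega(v_i)+\dots+\omega(v_{j-1})\le w$.
4. For each $v,i,j,r$: the index of the $r$-th heaviest node among $v_i,\dots,v_{j-1}$.
5. For each $r$: the node of $r$-th largest weight, and the node with the $r$-th largest subtree.

The table has $\mathrm{poly}(n,\log L)$ bits and can be computed in polynomial time. Costs now refer to these bits, and the pattern is fixed. A *look-up* reads at most four entries. By the decision tree rule it costs at most some $\beta=O(b\log n+\log L)$.

**Theorem 4.** *Fix a pattern $P$, a node number $v$ and $m\ge1$. On the documents of $\mathcal D_{n,b}$ in which $v$ exists and $|D_v|\le m$, the function $[P\preceq D_v]$ has cost $O(\beta m^\alpha)$. The constant depends only on $b$ and $\alpha$.*

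Applying Lemma 3 at every node would not prove this, because the look-ups would add up along a long heavy path. We instead treat a stretch of that path at once. We expect the matching to follow the heavy path of the pattern as well. If it does not, the remaining pattern is halved.

*Proof.* **Parameters.** We choose $\gamma\in(1/2,1)$ and $\eta,\theta,\rho\in(0,1)$ with $\gamma+\eta\le\alpha$ and two further properties. Put $B=b(\sum_{r\ge1}r^{-2\gamma})^{1/2}$.

- **(P1)** If $\sum x_j\le1$ and $\max x_j\le1-\theta$, then Lemma 3 with $c_j=x_j^\gamma$ gives a bound of at most $1-\rho\theta$.
- **(P2)** $44B^2\theta^{2\gamma-1}\le\eta\rho$.

For $b=2$, take $\eta=\rho=(\alpha-1/2)/2$ and $\gamma=1/2+\eta$. Then $(\sum x_j^{2\gamma})^{1/2}\le(1-\theta)^\eta\le1-\eta\theta$, which is (P1). Property (P2) holds for small enough $\theta$.

For $b\ge3$, take
$$\theta=c_1b^{-7},\qquad\iota=\frac{\kappa}{8\ln(b/\theta)},\qquad\gamma=1-\iota,\qquad\eta=\iota/2,\qquad\rho=\kappa/2.$$
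Put $y=1-\max x_j\ge\theta$. The largest $c_j$ is at most $1-\gamma y$. By concavity, the others sum to at most $b^\iota y^\gamma\le y(b/\theta)^\iota\le y(1+\kappa/4)$. The bound of Lemma 3 is therefore at most
$$1-y\bigl(\gamma-(1-\kappa)(1+\kappa/4)\bigr)\le1-\kappa y/2,$$
which gives (P1). The left side of (P2) is at most $264b^2\theta$, and the right side is $\kappa^2/(32\ln(b/\theta))$. So (P2) holds for a small absolute constant $c_1$. Finally $\gamma+\eta=1-\Omega(1/(b^2\log b))$, which determines $c_0$.

**The induction.** Put $f_{u,v}=[P_u\preceq D_v]$ and
$$F(k,m)=K\beta k^\eta m^\gamma,\qquad K=\max\{2/(\rho\theta),\,8/\eta\}.$$
We prove, by induction on $k=|P_u|$, that $f_{u,v}$ has cost at most $F(k,m)$ on the documents with $|D_v|\le m$, for every $v$ and every real $m\ge1$. This suffices, since $f_{u,v}=0$ when $k>m$.

Let $u_0,u_1,\dots$ and $v_0,v_1,\dots$ be the heavy paths from $u$ and $v$. One look-up gives the exact size of $D_v$, which we call $m$ from now on. The same look-up gives the largest $j$ with $\omega(v_0)+\dots+\omega(v_{j-1})\le\theta m$, the node $v_j$, and its entry of type 1. By maximality, every child subtree of $v_j$ has fewer than $(1-\theta)m$ nodes. We restrict attention to the documents with these answers, and write $F=F(k,m)$.

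**One step.** Let $i<j$, and let $u_i$ have $t$ children. *Step $i$* rejects if the labels of $u_i$ and $v_i$ differ. Otherwise it computes two numbers greedily:

- $a$, the largest number of initial children of $u_i$ that fit, in order, to the left of $v_{i+1}$;
- $a'$, the largest number of final children of $u_i$ that fit, in order, to the right of $v_{i+1}$.

If $a+a'\ge t$, then $f_{u_i,v_i}=1$. If $a+a'\le t-2$, then $f_{u_i,v_i}=0$. If $a+a'=t-1$, then $f_{u_i,v_i}=f_{u',v_{i+1}}$, where $u'$ is child number $a+1$ of $u_i$. Call the step *regular* if the last case occurs with $u'=u_{i+1}$. A step for which $u_i$ does not exist is irregular.

A step needs one look-up and one test at each light child of $v_i$. By induction, if $\omega(v_i)\le w$, its total cost is at most $\beta+(b-1)F(k,w)\le bF(k,w)$.

**An interval of steps.** Suppose that a given interval of steps has total weight at most $w$. Its $r$-th heaviest step has weight at most $w/r$, and the look-up of that step can also locate it through an entry of type 4. By Lemma 2(a), testing that all steps of the interval are regular costs at most
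$$b\Bigl(\sum_{1\le r\le w}F(k,w/r)^2\Bigr)^{1/2}\le BF(k,w).\tag{1}$$
Let $g$ say that steps $0,\dots,j-1$ are all regular. Then $A(g)\le B\theta^\gamma F$.

**The case $g=1$.** Here $f_{u,v}=f_{u_j,v_j}$. The label, children and child sizes of $v_j$ are known. Induction, Lemma 3 and (P1) bound the cost by $(1-\rho\theta)F$.

**The case $g=0$.** We search for the first irregular step. We maintain an interval $[i,i')$ that contains it and has weight at most $w$, starting with $[0,j)$ and $w=\theta m$. A round proceeds as follows.

1. Look up the largest $l\le i'-1$ for which $[i,l)$ has weight at most $w/2$.
2. Test $[i,l)$ by (1). If it contains an irregular step, continue with $[i,l)$.
3. Otherwise perform step $l$. Stop if it is irregular, and continue with $[l+1,i')$ if it is regular.

Whenever the search continues, the new interval has weight at most $w/2$. Since $w\ge1$ in every round, a round costs at most $3BF(k,w)$. The whole search thus costs at most $3B\theta^\gamma F/(1-2^{-\gamma})\le11B\theta^\gamma F$.

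After the first irregular step $l$, the function $f_{u,v}$ is constant or equals $f_{u',v_{l+1}}$ for a light child $u'$ of $u_l$. Since $|P_{u'}|\le k/2$, the remaining cost is at most $2^{-\eta}F\le(1-\eta/2)F$. Property (P2) implies $11B\theta^\gamma\le\eta/4$. So the total cost in this case is at most $(1-\eta/4)F$.

**Combining the cases.** Apply Lemma 2(b) with $\sigma=\rho\theta/(2B\theta^\gamma)$. The two bounds become
$$(1-\rho\theta/2)F\qquad\text{and}\qquad\bigl(1-\eta/4+2B^2\theta^{2\gamma-1}/\rho\bigr)F\le(1-\eta/8)F.$$
By the choice of $K$, both are at most $F-\beta$. This pays for the first look-up and completes the induction. □

### 3.4 Theoretical Analysis: Bounded Height and Random Noise

*Proof of Theorem 3(b).* If the height is at most $h$, then $\sum_v|D_v|\le hn$. So the $r$-th largest subtree has at most $m_r=\min(n,hn/r)$ nodes. The function $\chi_P$ is the OR, over $r\le n$, of the event that this subtree exists and $P$ fits it. Since $2\alpha>1$, Lemma 2(a) and Theorem 4 give
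$$A(\chi_P)=O\Bigl(\beta\bigl(\textstyle\sum_rm_r^{2\alpha}\bigr)^{1/2}\Bigr)=O(\beta\sqrt h\,n^\alpha).$$
By Theorem 1, the monomials of degree $\tilde O(\sqrt h\,n^\alpha)$ in the table bits form an explicit $\varepsilon$-dictionary. Apply Lemma 1. □

*Proof of Theorem 3(c).* For each $v\le n$, Theorems 1 and 4 give a polynomial $p_v$ of degree $\tilde O(n^\alpha)$ that is within $1/(3n)$ of $[v\text{ exists and }P\preceq D_v]$. Then $\chi_P=[\sum_vp_v>1/2]$. So $\chi_P$ is a halfspace over $\exp(\tilde O(n^\alpha))$ Boolean features. Such halfspaces can be learned under any distribution, with random classification noise of fixed rate below $1/2$, in time polynomial in the dimension and $1/\varepsilon$ [8]. □

### 3.5 Theoretical Analysis: Unbounded Height

Searching over all $n$ starting nodes would multiply the cost by $\sqrt n$, which is too much. We avoid this with a second kind of feature.

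*Proof of Theorem 3(a).* Put
$$\lambda=1-\alpha,\qquad s_0=n^{1-10\lambda/7},\qquad s_1=n^{1-2\lambda/7}=n^{(5+2\alpha)/7}.$$
We construct an explicit $\varepsilon$-dictionary whose features have descriptions of $\tilde O(s_1)$ bits. Lemma 1 then gives the result.

Let $u_0,u_1,\dots$ be the heavy path from the root of $P$. Let $\ell$ be the first index with $|P_{u_\ell}|\le s_1$. If $\ell=0$, we take $\chi_P$ itself as a feature. Otherwise let $s=\omega(u_{i^*})$ be the largest weight among $u_0,\dots,u_{\ell-1}$.

**Case 1: $s\ge s_0$.** By (W1) and (W2), every matching sends $u_{i^*}$ to one of the $n(1+\log_2n)/s_0$ heaviest nodes of the document. The root of $P$ goes to the $i^*$-th ancestor of that node, which one look-up finds. Lemma 2(a) and Theorem 4 give
$$A(\chi_P)=\tilde O\bigl(\sqrt{n/s_0}\;n^\alpha\bigr)=\tilde O(s_1).$$
So the monomials of degree $\tilde O(s_1)$ in the table bits suffice.

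**Case 2: $s<s_0$.** For $i<\ell$, *piece $i$* consists of the label of $u_i$ and the two lists of child subtrees to the left and to the right of $u_{i+1}$. It has $\omega(u_i)\le s$ nodes.

For a document node $z$ with at least $\ell$ proper ancestors, let $z^{(i)}$ be its ancestor at distance $\ell-i$. Piece $i$ *holds at $z$* if its label is that of $z^{(i)}$ and its two lists fit, in order, at children of $z^{(i)}$ on the corresponding sides of $z^{(i+1)}$. Call $z$ a *candidate* if
$$P_{u_\ell}\preceq D_z,\qquad\omega(z^{(i^*)})\ge s,\qquad|D_{z^{(\ell-1)}}|>s_1.$$
By (W2), $P$ matches $D$ exactly when all pieces hold at some candidate.

We count the candidates. The nodes whose subtrees have more than $s_1$ nodes form a tree with at most $n/s_1$ leaves. The parent of a candidate $z$ lies on the path from $z^{(i^*)}$ to one of these leaves, at a known distance from $z^{(i^*)}$. By (W1), the number of candidates is therefore at most
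$$R=\bigl\lceil b\,n^2(1+\log_2n)/(ss_1)\bigr\rceil.$$

Group the pieces into $q\le2n/s$ blocks of at most $2s$ nodes each. For $J\subseteq\{1,\dots,q\}$, let $y^J\in\{0,1\}^R$ indicate the candidates at which all pieces in the blocks of $J$ hold, padded with zeros. Write $y^{\rm all}$ when $J$ contains every block. Then $\chi_P=\mathrm{OR}(y^{\rm all})$.

By Theorem 2, choose a symmetric polynomial $p(y)=\sum_Sc_Sy_S$ within $\varepsilon/2$ of OR, where $y_S=\prod_{z\in S}y_z$. Its degree is $d_1=\tilde O(\sqrt R)$. Möbius inversion gives $|c_S|\le2^{|S|+1}$, so
$$W:=\max\Bigl\{1,\sum_S|c_S|\Bigr\}\le2(2R+1)^{d_1}.$$
Next choose a polynomial $\sum_Jc'_J\prod_{j\in J}e_j$ within $\varepsilon/(2W)$ of the AND of $e_1,\dots,e_q$. Its degree is $d_2=\tilde O(\sqrt q\,R^{1/4})$.

For a set $S$ of candidates, substitute $e_j=y_S^{\{j\}}$. Then $\prod_{j\in J}e_j=y^J_S$, and so
$$\Bigl|y_S^{\rm all}-\sum_{|J|\le d_2}c'_J\,y_S^J\Bigr|\le\frac\varepsilon{2W}.$$
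Multiply by $c_S$ and sum over $S$. Terms that involve padded coordinates vanish. We obtain
$$\Bigl|\chi_P-\sum_{|J|\le d_2}c'_J\,p(y^J)\Bigr|\le\varepsilon.$$

Since $p$ is symmetric, $p(y^J)$ is a linear combination, with coefficients independent of $D$, of the features

> "there are exactly $r$ candidates at which all pieces in the blocks of $J$ hold".

Such a feature can be evaluated in polynomial time. It is described by $\ell,i^*,s,r$, the tree $P_{u_\ell}$, and the pieces in $J$ with their indices. The tree has at most $s_1$ nodes. The pieces have at most
$$2sd_2=\tilde O\Bigl(\sqrt{ns}\,\bigl(n^2/(ss_1)\bigr)^{1/4}\Bigr)=\tilde O\bigl(n(s/s_1)^{1/4}\bigr)=\tilde O(s_1)$$
nodes, because $s<s_0$. So the description has $\tilde O(s_1)$ bits.

The dictionary consists of all features of the above kinds within this description length. It does not depend on $P$. □

*Remark.* Wide records are also covered if siblings are sorted by label and no label occurs more than a constant number of times among siblings. Below each node, insert a binary trie on the labels of its children, using two new labels. Doing this in both documents and patterns preserves matching, bounds the branching, and multiplies size and height by $O(\log L)$.

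## 4 Lower Bounds

### Returning a Pattern

The classical reduction from vertex cover to agnostic learning of conjunctions (see [17]) explains why we do not output a pattern. Take a balanced binary tree with distinct labels and one leaf for each vertex of a graph. Deleting one leaf gives a positive example. Deleting the two ends of an edge gives a negative example.

A subtree whose original leaves form the set $C$ errs on $|C|$ positive examples and on the edges that $C$ misses. So the least number of errors is the size of a minimum vertex cover. Under the randomized exponential time hypothesis [14], finding a pattern with error within $1/n^2$ of the best therefore takes time $2^{\Omega(n)}$. On the same documents, Theorem 3(b) takes time $\exp(n^{1/2+\nu})$ for every $\nu>0$.

### Binary Documents

The *noisy parity hypothesis* says that, for some fixed noise rate in $(0,1/2)$, learning a parity on $d$ bits from uniform noisy examples, to small constant error, takes time $2^{d^{1-o(1)}}$. The algorithm of [9] takes time $2^{O(d/\log d)}$.

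**Theorem 5.** *Consider binary documents of height $O(\log n)$ over three labels. Any statistical query algorithm that learns patterns on them needs $2^{\Omega(\sqrt n)}$ queries or tolerance $2^{-\Omega(\sqrt n)}$, even without noise. Under the noisy parity hypothesis, no algorithm learns them with random classification noise in time $\exp(n^{1/2-\nu})$, for any $\nu>0$.*

*Proof.* We write trees as terms over $\{\circ,0,1\}$. For $d=2^r$ and $a,x\in\{0,1\}^d$, we define trees such that $P(a)\preceq T^c(x)$ exactly when $\langle a,x\rangle\equiv c\pmod2$.

For $d=1$, let $P(a)=\circ(a)$. Let $T^c(x)$ be a root $\circ$ with one leaf child $a'$ for each $a'\in\{0,1\}$ satisfying $a'x=c$. For larger $d$, split $a=a'a''$ and $x=x'x''$ into halves, and put
$$P(a)=\circ\bigl(\circ(P(a'),P(a''))\bigr),$$
$$T^c(x)=\circ\bigl(\circ(T^0(x'),T^c(x'')),\ \circ(T^1(x'),T^{1-c}(x''))\bigr).$$
The claimed equivalence follows by induction.

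The tree $T^c(x)$ has fewer than $4d^2$ nodes and height at most $2r+2$. The pattern has height exactly $2r+2$, so it can match only at the root. Hence $x\mapsto T^1(x)$ turns parities on $\Theta(\sqrt n)$ bits into patterns. The first claim follows from the statistical query lower bound for parities [16], and the second from the hypothesis. □

### Large Branching

Klivans and Sherstov [19] used approximate rank to show the limits of linear methods in agnostic learning. The same measure shows that our approach cannot give one exponent below $1$ for all $b$. The proof is in the appendix.

**Theorem 6.** *There is an absolute constant $c$ with the following property. For every sufficiently large $b$ and all $n$ large enough in terms of $b$, every $(1/12)$-dictionary for $\mathcal D_{n,b}$ has at least $\exp(n^{1-c/\sqrt{\log b}})$ features. This holds with $O(b)$ labels, for documents of height $O(\log n)$, and for arbitrary real-valued features.*

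## 5 Conclusion

When the branching is bounded, the predictive quality of the best ordered tree pattern of any size can be reached in subexponential time, for every distribution and for each of the usual impurity functions. For binary documents that are shallow, or are labeled by a pattern with random noise, the exponent $1/2$ is tight under the noisy parity hypothesis.

Two gaps remain. For binary documents of arbitrary height with arbitrary class labels, we place the exponent only between $1/2$ (conditionally) and $6/7$. For unbounded branching, Theorem 6 rules out dictionaries of size $\exp(n^{1-\Omega(1)})$, but it does not rule out other algorithms.

## A Appendix: Proof of Theorem 6

Let $f$ be a total $\pm1$-valued function of $N$ bits. Let $\widetilde{\deg}(f)$ be the least degree of a polynomial within $1/3$ of $f$. We use two published results.

- The *sensitivity graph* of $f$ joins inputs that differ in one bit and have different values. Its largest eigenvalue is $O(\widetilde{\deg}(f))$ [1, Section 4].
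- The *pattern matrix* of $f$ has rows $y\in\{0,1\}^{N\times2}$, columns $(V,e)\in\{1,2\}^N\times\{0,1\}^N$, and entries $f\bigl((y_{i,V_i}\oplus e_i)_{i\le N}\bigr)$. Every matrix within $1/6$ of it, entry by entry, has rank at least $2^{\widetilde{\deg}(f)}/49$ [24, Theorem 1.4].

**Good strings.** The following strings come from the Dyck language lower bound of [3]. Fix $r\ge1$ and put $m=2^r$. The good strings of level $0$ are $+1$ and $-1$. A good string of level $i$ and sign $\sigma$ is a concatenation of $2m+1$ good strings of level $i-1$, of which $m+1$ have sign $\sigma$ and $m$ have sign $-\sigma$.

By induction, a good string of level $i$ has three properties:

- Its sum equals its sign.
- Its prefix sums have absolute value at most $i(m+1)$.
- At least $(m+1)^i$ single flips turn it into a good string of the opposite sign.

Put $M=(2m+1)^r$, $s=r(m+1)$, $w=2s+2$ and $b_r=M(w+1)$.

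**One level of the construction.** Suppose that we have patterns $P_1,\dots,P_M$, documents $T_1,\dots,T_M$, and a tree $U$ that every $P_i$ fits. Let $x_i=+1$ if $P_i\preceq T_i$, and $x_i=-1$ otherwise. Using leaves labeled $1,\dots,M$ as tags, put
$$\hat P_i=\circ(P_i,i),\qquad\hat T_i=\circ(T_i,i),\qquad\hat U=\circ(U,1,\dots,M).$$
Then every $\hat P_i$ fits $\hat U$. Also, $\hat P_{i'}\preceq\hat T_i$ exactly when $i'=i$ and $x_i=+1$.

With exponents denoting repetition, define
$$P=\circ(\hat P_1^{\,w},\dots,\hat P_M^{\,w}),\qquad U'=\circ(\hat U^{Mw}),$$
$$T=\circ(\hat U^{s},\hat T_1^{\,2},\hat U^{w-1},\hat T_2^{\,2},\dots,\hat U^{w-1},\hat T_M^{\,2},\hat U^{s}).$$
The new nodes have at most $b_r$ children, and $P\preceq U'$. Whether $P$ fits $T$ depends only on $x$. This defines a total function $G:\{\pm1\}^M\to\{\pm1\}$, where $+1$ means that it fits.

Suppose that $x$ is good of level $r$, with prefix sums $S_i$. By induction on $i$, greedy matching has placed $(i-1)w+s+S_{i-1}$ children of $P$ when it reaches the two copies of $\hat T_i$. Indeed, since $|S_{i-1}|\le s$, the next two children of $P$ are copies of $\hat P_i$, so this pair places $1+x_i$ of them. In the end $\min(Mw,\,Mw-1+S_M)$ children are placed. Hence $G(x)$ is the sign of $x$.

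**Iteration.** At the bottom, use four labels $(V,e)\in\{1,2\}\times\{0,1\}$. A pattern is a root $\circ$ with one such leaf. The document for $(y_1,y_2)$ is a root $\circ$ with the leaves satisfying $y_V\oplus e=1$. The tree $U$ has all four leaves.

Apply the construction $t$ times. The documents have $O(Mb_r^t)$ nodes, branching at most $b_r$, and $O(b_r)$ labels. Patterns and documents both have height $2t+2$, so every matching starts at the root. The matching relation is therefore the pattern matrix of the $t$-fold composition $G^{\circ t}$.

On good strings of level $rt$, the function $G^{\circ t}$ equals the sign. So its sensitivity graph has a subgraph of minimum degree at least $(m+1)^{rt}\ge(M/2^r)^t$. Consequently $\widetilde{\deg}(G^{\circ t})=\Omega((M/2^r)^t)$. A $(1/12)$-dictionary of size $M'$ gives a matrix of rank at most $M'+1$ within $1/6$ of the pattern matrix. Hence
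$$\log_2(M'+1)\ge\Omega\bigl((M/2^r)^t\bigr)-\log_249.$$

Both $\log_2b_r$ and $\log_2(M/2^r)$ equal $r^2+O(r)$. Choose the largest $r$ with $b_r\le b$, so that $r=\Theta(\sqrt{\log b})$. Then choose the largest $t$ for which the size bound on the documents is at most $n$. We get $(M/2^r)^t=\Omega_b(n^{1-O(1/r)})$. For large $n$, increasing $c$ absorbs the factor that depends on $b$. □
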